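# Sharp Guarantees for Generative Behavior Cloning: The Price of Data Noising and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Jadbabaie, Pfrommer, Simchowitz and Tedrake reduced the imitation of an arbitrary stochastic expert to conditional sampling, using stabilizing low-level controllers and noised observations. Over $H$ action chunks in state dimension $d$, their guarantee at tolerance $\epsilon$ charges about $H\sqrt d\,\delta/\epsilon$ for sampling errors of size $\delta$. We prove that the same policy, under the same assumptions, pays only $\sqrt{Hd}\,\delta/\epsilon$ up to logarithms. A compactly supported noise removes the logarithms, and we prove a matching lower bound against every way of noising the observations. We then show how to avoid this cost. A small change to one input in each demonstrated chunk lets a memoryless policy decode its intended state cell exactly. The additive term disappears, and both the required accuracy and the chunk length become independent of the horizon. They are also independent of dimension when the state has a bounded number of coordinates per input.

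## 1 Introduction

Generative behavior cloning fits a conditional generative model to demonstrations and runs it in closed loop. Such a model is typically accurate only in a transport sense: its samples land near the expert's actions. These small displacements change the next observation, and an expert with branching behavior can amplify them.

Block et al. [1] gave a general guarantee in this setting. Their algorithm, HINT, generates chunks of stabilizing controllers and adds Gaussian noise to observations during both training and execution. Let $\mathcal L_\epsilon$ be the marginal imitation loss at tolerance $\epsilon$. Let $\mathrm{Err}_\delta$ be the probability that the sampler misses its training target by more than $\delta$, summed over the $H$ chunks. With observation length $m$ and long enough chunks, their main reduction [1, Theorem 2 and its refinement in Appendix G] gives
$$\mathcal L_\epsilon\le \mathrm{Err}_\delta+\widetilde O\big(H\sqrt{md}\;\delta/\epsilon\big).\tag{1.1}$$
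The second term forces the sampler to be far more accurate than the task requires. This raises a question:

> *How accurate must a generative model be in order to imitate an arbitrary expert over a long horizon?*

### 1.1 Contributions

**Theorem (informal).** *Assume stabilizing low-level controllers as in [1], and suppress stability constants.*

1. *For HINT itself, (1.1) holds with $\sqrt H$ in place of $H$.*
2. *Among all ways of noising observations, the optimal additive term is $\Theta(\min\{1,\sqrt{Hd}\,\delta/\epsilon\})$.*
3. *After a small relabeling of the demonstrations, a policy from the class considered in [1] achieves $\mathcal L_\epsilon\le\mathrm{Err}_\delta$ with $\delta=\Theta(\epsilon/\kappa)$. Here $\kappa=\min\{9^{d/d_u},(d+1)^{3/2+1/d_u}\}$ and $d_u$ is the input dimension.*

The table lists what suffices for $\mathcal L_\epsilon\le \mathrm{Err}_\delta+p$ when $m$ is constant.

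| Guarantee | Accuracy $\delta$ | Chunk length |
|---|---|---|
| HINT, by [1] | $p\epsilon/(H\sqrt d)$, up to logarithms | $\log(Hd/p)$ |
| HINT, by Theorem 1 | $p\epsilon/\sqrt{Hd}$, up to logarithms | $\log(Hd/p)$ |
| Best noising, Theorem 2 | $p\epsilon/\sqrt{Hd}$, also necessary | $\log(Hd/p)$ |
| Relabeling, Theorem 3 | $\epsilon/\kappa$, even for $p=0$ | $1+\log\kappa$ |

### 1.2 Key Ideas

**One change of measure.** The analysis in [1] pays a total variation cost at every chunk. We compare the laws of whole executions instead. Squared Hellinger distances add across chunks, which produces the square root.

**An expert that counts.** Any noise that keeps the imitator near its reference must resolve a typical coordinate at scale $\epsilon/\sqrt d$. A displacement of size $\delta$ then biases a coin by $\sqrt d\,\delta/\epsilon$. Our hard expert counts the outcomes of $H$ such coins.

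**Marking the inputs.** Quantizing the state fails because small errors cross cell boundaries. We color the cells so that cells of one color are far apart, and write the color into the last input of each chunk. The next observation then identifies the intended cell without error.

### 1.3 Related Work

**Imitation in continuous control.** Our setting comes from [1], the closest work. So do the replica argument and the marginal-preserving "teleporting" process, on which our reference process is built. Our tracking lemma follows the inductions of [1, 2]. Simchowitz et al. [3] show that errors can compound exponentially in continuous control. Zhang et al. [4] obtain horizon-free guarantees for deterministic Markov experts under regularity and stability conditions. The experts here may be stochastic, discontinuous and non-Markovian.

**Log-loss and quantization.** Foster et al. [5] give horizon-free guarantees for log-loss cloning through the Hellinger distance. Cao and Xie [6] extend this approach to quantized actions, using either policy smoothness or a model-based augmentation. They also bound the regret of total variation continuous policies linearly in the summed action errors. Our samplers need only be accurate in a transport cost, and may be singular with respect to their targets.

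**Tools.** Bounding total variation by a predictable Hellinger process is classical [7, 8], and we prove the version that we use. Path-space changes of measure are also standard for diffusion models [9]. The squared-cosine noise appears in work on high-dimensional rounding [10]. Our marking scheme combines decoding with side information [11], quantization index modulation [12], and diagonally shifted grids [13].

### 1.4 Organization

Section 2 fixes the setting. Section 3 treats noising and Section 4 treats relabeling. Section 5 outlines the analysis, and the appendices contain the full proofs.

## 2 Setting

**Notation and Preliminaries.** Norms are Euclidean for vectors and operator norms for matrices. All spaces are Polish and all maps and kernels are Borel. We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$. We use the gluing lemma, and the fact that optimal couplings of two kernels can be chosen measurably for a nonnegative lower semicontinuous cost [1, Appendix C].

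**Dynamics and Demonstrations.** The system is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^{d_u}$. The expert is any distribution over trajectories $(x_{1:T+1},u_{1:T})$ of this system. Time is divided into $H$ chunks of length $\tau$, so $T=H\tau$ and chunk $h$ begins at $t_h=(h-1)\tau+1$. For $1\le m\le\tau$, the observation is
$$o_h=(x_{t_h-m+1:t_h},\,u_{t_h-m+1:t_h-1}),$$
where $o_1$ is $x_1$ padded with zeros.

**Composite Actions and Chunking Policies.** A composite action $a=(\bar u_i,\bar x_i,\bar K_i)_{i=0}^{\tau-1}$ applies the input $\bar u_i+\bar K_i(x-\bar x_i)$ at offset $i$ of a chunk. We put
$$\mathrm{start}(a)=\bar x_0,\qquad \mathrm{stop}(a)=\bar x_\tau:=f(\bar x_{\tau-1},\bar u_{\tau-1}).$$
We call $(\bar x_{0:\tau},\bar u_{0:\tau-1})$ the *reference* of $a$, and write $\mathrm{obs}(a)$ for the observation at its end. Actions are compared by
$$d_{\max}(a,a')=\max_i\big(\|\bar u_i-\bar u_i'\|+\|\bar x_i-\bar x_i'\|+\|\bar K_i-\bar K_i'\|\big).$$
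A *chunking policy* draws its $h$-th composite action from a law that depends only on $h$ and $o_h$.

**Stability.** Fix $B\ge1$ and $\lambda\in(0,1]$. An action is *stable* if its reference is a trajectory of $f$, all $\|\bar K_i\|\le B$, and the following holds. Whenever
$$x_{i+1}=f\big(x_i,\bar u_i+\bar K_i(x_i-\bar x_i)+w_i\big),\qquad \|x_0-\bar x_0\|\le 1/B,\qquad \max_i\|w_i\|\le1/B,$$
we have
$$\|x_i-\bar x_i\|\le Be^{-\lambda i}\|x_0-\bar x_0\|+B\max_{j<i}\|w_j\|,\qquad 0\le i\le\tau.\tag{2.1}$$

**Assumption 2.1.** A synthesis oracle assigns to each expert trajectory actions $a_1,\dots,a_H$. Almost surely, each $a_h$ is stable and its reference is the $h$-th chunk of the trajectory.

This is the part of [1, Assumption 3.1] that we need, with its constants merged. We do not need its bounds on states and inputs. All upper bounds below assume Assumption 2.1, $\epsilon\in(0,1]$ and $e^{-\lambda\tau}\le1/(2L)$, and use the notation
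$$L=3B^3,\qquad \epsilon_0=\frac{\epsilon}{5L^2},\qquad \rho=e^{-\lambda(\tau-m)}.$$

**Desideratum.** The marginal imitation loss of a policy $\pi$ is
$$\mathcal L_\epsilon(\pi)=\max_{t\le T}\inf_\mu\ \mathbb P_\mu\big[\max\{\|x^{\rm exp}_{t+1}-x^\pi_{t+1}\|,\|u^{\rm exp}_t-u_t^\pi\|\}>\epsilon\big],$$
where $\mu$ ranges over couplings of the two trajectory laws.

*Remark 2.1.* The definition printed in [1] also asks $\mu$ to match initial states. The proof of (1.1) matches only marginals, and so concerns the loss above. With the extra constraint, (1.1) would fail. Take an expert that starts at $\pm1$, rests at $0$, and returns to its starting point in the next chunk. With deadbeat gains, HINT forgets the sign even when its sampler is exact.

**Reductions to Sampling.** A *scheme* consists of kernels $V_h,W_h$ from observations to a space of *contexts*, and a label map $g$ on actions.

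- In training, we draw $y_h\sim V_h(o_h)$ along an expert trajectory. The target $\pi_h^\star(y)$ is the law of $g(a_h)$ given $y_h=y$.
- A *sampler* $\hat\pi$ is any family of kernels $\hat\pi_h$ from contexts to actions.
- The deployed chunking policy $\hat\pi\circ W$ draws $y\sim W_h(o_h)$ and executes a draw from $\hat\pi_h(y)$.

A *noising scheme* has $V=W$ and $g=\mathrm{id}$. HINT is the noising scheme with $W_h(o)=\mathcal N(o,\sigma^2I)$.

Let $\Delta_\delta(P,Q)$ be the least probability of $d_{\max}(a,a')>\delta$ over couplings of $P$ and $Q$. Let $\mathcal W_q$ be the $q$-Wasserstein distance for $d_{\max}$. Sampler errors are measured on the training contexts:
$$\mathrm{Err}_\delta=\sum_{h=1}^H\mathbb E\,\Delta_\delta\big(\pi_h^\star(y_h),\hat\pi_h(y_h)\big),\qquad \mathsf W_q=\Big(\sum_{h=1}^H\mathbb E\,\mathcal W_q^q\big(\pi_h^\star(y_h),\hat\pi_h(y_h)\big)\Big)^{1/q}.$$

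## 3 Data noising costs the square root of the horizon

### 3.1 A sharper guarantee for the same policy

**Theorem 1.** *Let $s\ge0$, and run HINT with $0<\sigma\le\epsilon_0/(2\sqrt d+2s)$. For every sampler and every $\delta\le\epsilon_0$,*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\mathrm{Err}_\delta+\frac{3\sqrt{Hm}}{\sigma}\,(L\delta+\rho\epsilon)+2He^{-s^2/2}.$$
*Moreover, for every $q\in[1,2]$,*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\frac{4L\sqrt m}{\sigma}\,\mathsf W_q+\frac{3\sqrt{Hm}}{\sigma}\,\rho\epsilon+2He^{-s^2/2}.$$

With the parameter scalings of [1, Theorem 2], we obtain that theorem with $H$ replaced by $\sqrt H$.

**Corollary 3.1.** *Let $\epsilon\le1/(5L^2)$, $\rho\le\epsilon$ and $\sigma=\epsilon_0/(2\sqrt d+4\log(1/\epsilon))$. Then HINT satisfies*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\mathrm{Err}_{\epsilon^2}+122L^3\,\epsilon\sqrt{Hm}\,\big(\sqrt d+\log(1/\epsilon)\big).$$

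In the Wasserstein form, Theorem 1 also replaces the term $\epsilon^{-2}\mathsf W_1$ of [1] by $\widetilde O(\sqrt{md})\,\epsilon^{-1}\min\{\mathsf W_1,\mathsf W_2\}$.

*Remark 3.1 (The earlier sharpness example).* Appendix F.1 of [1] gives an example in which the loss grows linearly in $H$. Its two-point kernel is Lipschitz in total variation but not in Hellinger distance. Theorem 1 shows that Gaussian noise does not behave this way.

### 3.2 The optimal rate over all noising schemes

**Theorem 2.**

*(a) There is a noising scheme, chosen without knowledge of $f$ or the expert, with the following property. If $\delta\le\epsilon_0$ and $\rho\le\delta/\epsilon$, then every sampler satisfies*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\mathrm{Err}_\delta+126L^3\sqrt{Hd}\;\delta/\epsilon.$$

*(b) Let $d\ge3$, $H\ge2$, $\tau\ge m+1$, $\epsilon\in(0,1)$, $\delta>0$ and $\theta\in[0,1]$. There are a smooth system with $d_u=d$ and a finite family of experts, satisfying Assumption 2.1 with $B=4$ and $\lambda=1$, with the following property. For every noising scheme, some expert in the family and some sampler with $\mathrm{Err}_\delta\le\theta$ satisfy*
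$$\mathcal L_\epsilon(\hat\pi\circ W)\ge\max\Big\{\theta,\ \frac1{2560}\min\big\{1,\sqrt{Hd}\;\delta/\epsilon\big\}\Big\}.$$

Thus, for fixed $B\ge4$ and long chunks, the minimax loss of noising is $\Theta(\min\{1,\theta+\sqrt{Hd}\,\delta/\epsilon\})$, and Gaussian noise is optimal up to logarithms when $m$ is constant. Part (b) allows arbitrary context spaces and time-dependent kernels. It therefore covers state-dependent noise, quantization of observations, and dropout of the conditioning variable.

*Remark 3.2 (HINT needs long chunks).* Even with an exact sampler and arbitrarily small $\sigma$, HINT can have loss $\Omega(2^{-\tau})$ on a scalar linear system. See Appendix C.2.

## 4 Marking the inputs removes the horizon

We escape Theorem 2(b) by changing the labels. The construction uses two geometric codes. Recall that $\kappa=\min\{9^{d/d_u},(d+1)^{3/2+1/d_u}\}$.

**Lemma 4.1.** *There are an integer $N$ and numbers $\alpha,\beta\ge1$ with $\alpha\beta\le27\kappa$ such that:*

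*(i) $\mathbb R^d$ has a locally finite Borel partition into cells of diameter at most $\beta$. The cells have $N$ colors, and distinct cells of one color are at distance at least $3$.*

*(ii) There are closed sets $U_1,\dots,U_N\subset\mathbb R^{d_u}$ at mutual distance at least $3$. Every point of $\mathbb R^{d_u}$ is within $\alpha$ of each of them.*

**Algorithm 1 (Cloning with marked inputs).** Put $\delta=\epsilon/(540L^4\kappa)$. Dilate the sets $U_j$ by $r_u=2L\delta$ and the cells by $r_x=4L^2\alpha\delta$. Break all ties by a fixed rule.

1. *Contexts.* In each demonstration, let $y_h$ be the cell containing $x_{t_h}$.
2. *Labels.* Let $j$ be the color of the cell containing $x_{t_{h+1}}=\mathrm{stop}(a_h)$. Form $g(a_h)$ by moving $\bar u_{\tau-1}$ to the nearest point of $U_j$.
3. *Training.* Fit a sampler $\hat\pi_h$ to the pairs $(y_h,g(a_h))$.
4. *Execution.* For $h=1$, let $y$ be the cell containing $x_1$. For $h\ge2$, find the set $U_j$ nearest to the last input, and let $y$ be the cell of color $j$ nearest to the current state (any cell, if that color is unused). Execute a draw from $\hat\pi_h(y)$.

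Beyond the synthesis oracle, the algorithm needs no model of $f$ and no access to the expert. Its policy reads only the current state and the previous input.

**Theorem 3.** *Let $m\ge2$ and $\tau\ge1+\lambda^{-1}\log(540L^4\kappa)$. For every sampler, the chunking policy of Algorithm 1 satisfies*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\mathrm{Err}_\delta,\qquad\delta=\frac{\epsilon}{540L^4\kappa}.$$
*In particular, the loss is at most $(540L^4\kappa\,\mathsf W_q/\epsilon)^q$ for every $q\ge1$.*

On the system of Theorem 2(b) we have $\kappa\le9$. There, a sampler whose errors are always below a fixed fraction of $\epsilon$ gives zero loss with marking, for all $H$ and $d$. In contrast, every noising scheme can incur constant loss from errors of size $\epsilon/\sqrt{Hd}$.

## 5 Analysis Overview

### 5.1 Structure of the proof

All our upper bounds rest on three lemmas, proved in Appendix A. The first is deterministic. Put $D_j=d_{\max}(a_j,\hat a_j)$ and $\mathrm{stop}(a_0)=x_1$. Call $(x_1,a_{1:h},\hat a_{1:h})$ *tame* if, for all $j\le h$,
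$$a_j\text{ is stable},\qquad D_j\le\epsilon_0,\qquad\|\mathrm{start}(a_j)-\mathrm{stop}(a_{j-1})\|\le\epsilon_0.$$

**Lemma 5.1 (Tracking).** *Given a tame sequence, execute $\hat a_1,\dots,\hat a_h$ from $x_1$. At offset $i$ of chunk $j\le h$, the state (for $i\le\tau$) and the input (for $i<\tau$) each differ from the reference of $a_j$ by at most*
$$\tfrac45\epsilon e^{-\lambda i}+LD_j\le\epsilon.$$

The second lemma turns one-step Hellinger distances into a bound for whole paths. Its expectation is under $P$ alone, which is why sampler errors on the training distribution suffice.

**Lemma 5.2 (Change of measure).** *Let $P,Q$ be laws of $(\omega_0,\dots,\omega_n)$, generated by kernels $P_i(\cdot\mid\omega_{<i})$ and $Q_i(\cdot\mid\omega_{<i})$. Put $S=\sum_i\mathrm{Hel}^2(P_i(\cdot\mid\omega_{<i}),Q_i(\cdot\mid\omega_{<i}))$. Then $\mathrm{TV}(P,Q)\le4\,\mathbb E_P\sqrt S$.*

Now fix a scheme and a sampler. Let the kernel $\Gamma_h(y)$ couple the training law of $a_h$ given $y_h=y$ with $\hat\pi_h(y)$. The *reference process* $P$ draws $x_1$ as the expert does, sets $\bar o_1=o_1$, and runs the rounds
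$$y_h\sim V_h(\bar o_h),\qquad(a_h,\hat a_h)\sim\Gamma_h(y_h),\qquad\bar o_{h+1}=\mathrm{obs}(a_h).$$
Let $\hat o_h$ be the observation obtained by actually executing $\hat a_{1:h-1}$ from $x_1$.

**Lemma 5.3 (Comparison).** *Under $P$, the pairs $(\bar o_h,y_h)$ and $(y_h,a_h)$ have the training laws of $(o_h,y_h)$ and $(y_h,a_h)$. Let $G_0\supseteq G_1\supseteq\dots\supseteq G_H$ be events, with $G_0$ the whole space. Suppose that $G_h$ is determined by the first $h$ rounds and implies that they are tame. Then*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le P(G_H^c)+4\,\mathbb E_P\Big(\sum_{h=1}^H\mathbf 1_{G_{h-1}}\mathrm{Hel}^2\big(V_h(\bar o_h),W_h(\hat o_h)\big)\Big)^{1/2}.$$

### 5.2 Instantiation for noising and marking

Let $\|o-o'\|_\infty$ be the largest Euclidean distance between corresponding states or inputs. Call a noising scheme *$(\Lambda,\zeta)$-regular* if both of the following hold for all $h,o,o'$:

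- $\mathrm{Hel}(W_h(o),W_h(o'))\le\Lambda\|o-o'\|_\infty$.
- For a fixed map $\phi$ and $y\sim W_h(o)$, the point $\phi(y)$ is within $\epsilon_0/2$ of the last state of $o$ with probability at least $1-\zeta$.

**Proposition 5.4.** *For a $(\Lambda,\zeta)$-regular scheme, $\delta\le\epsilon_0$ and $q\in[1,2]$,*
$$\mathcal L_\epsilon(\hat\pi\circ W)\le\min\big\{\mathrm{Err}_\delta+4L\Lambda\sqrt H\,\delta,\ (4L\Lambda+\epsilon_0^{-1})\mathsf W_q\big\}+4\Lambda\sqrt H\rho\epsilon+2H\zeta.$$

Appendix B proves this and deduces Theorems 1 and 2(a). Appendix C proves the lower bound. For marking, Appendix D shows that every Hellinger term in Lemma 5.3 is zero.

## 6 Discussion

We determined the worst-case cost of noising and showed that a small change of labels removes it. Three limitations remain. First, Theorem 2(b) concerns noising schemes as defined in Section 2, and does not cover every possible use of a trained sampler. Second, Theorem 3 changes the supervised target, so its $\mathrm{Err}_\delta$ refers to a different learning problem from that of HINT. We have not compared these problems statistically or empirically. Third, we do not know the best possible $\kappa$ when there are few inputs, or whether Theorem 3 has an analogue for $m=1$.

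## A Tracking and Change of Measure

### A.1 Proof of Lemma 5.1

**One chunk.** Let $a$ be stable, and let $\hat a=(\hat u_i,\hat x_i,\hat K_i)_i$ satisfy $d_{\max}(a,\hat a)=D\le1/L$. Execute $\hat a$ from $x_0$, where $r=\|x_0-\bar x_0\|\le1/L$. This is the same as executing $a$ with the perturbations
$$w_i=(\hat u_i-\bar u_i)+\bar K_i(\bar x_i-\hat x_i)+(\hat K_i-\bar K_i)(x_i-\hat x_i).$$
Suppose $\|w_j\|\le BD$ for all $j<i$. Since $BD\le1/B$, we may apply (2.1) with the later perturbations set to zero. It gives
$$\|x_i-\bar x_i\|\le Be^{-\lambda i}r+B^2D.$$
Hence $\|x_i-\hat x_i\|\le Br+B^2D+D\le1$, and so $\|w_i\|\le BD$. By induction these bounds hold throughout the chunk. Also $\|u_i-\bar u_i\|\le B\|x_i-\bar x_i\|+BD$. Both errors at offset $i$ are therefore at most
$$L(e^{-\lambda i}r+D).\tag{A.1}$$

**Many chunks.** Let $r_j$ be the distance from the actual state at time $t_j$ to $\mathrm{start}(a_j)$. We claim that $r_j\le4L\epsilon_0=4\epsilon/(5L)$. This holds for $j=1$. If it holds for $j$, then (A.1) applies to chunk $j$, and $Le^{-\lambda\tau}\le1/2$ gives
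$$r_{j+1}\le\epsilon_0+r_j/2+L\epsilon_0\le4L\epsilon_0.$$
Substituting the claim into (A.1) proves the lemma. ∎

### A.2 Proof of Lemma 5.2

**The bounded case.** Suppose that $S\le s$ on every path. We have the identity
$$\mathrm{Hel}^2(P,Q)=\mathrm{Hel}^2(P_0,Q_0)+\int\mathrm{Hel}^2\big(P(\cdot\mid\omega_0),Q(\cdot\mid\omega_0)\big)\sqrt{dP_0\,dQ_0}.$$
By induction on $n$, the integrand is at most $s-\mathrm{Hel}^2(P_0,Q_0)$. The measure $\sqrt{dP_0\,dQ_0}$ has mass at most one. So $\mathrm{Hel}^2(P,Q)\le s$, and $\mathrm{TV}(P,Q)\le\sqrt s$.

**The general case.** Let $S_i$ be the partial sum of $S$ through step $i$. It is a function of $\omega_{<i}$. For $k\in\mathbb Z$, let $R_k$ be the law that uses $P_i$ when $S_i\le4^k$ and $Q_i$ otherwise. Then $R_k=P$ for large $k$, and the bounded case gives $\mathrm{TV}(R_k,Q)\le2^k$.

Both $R_k$ and $R_{k+1}$ follow $P$ before the first step with $S_i>4^k$. Such a step occurs with probability $P(\sqrt S>2^k)$. Given the history before it, their kernels differ only at steps with $S_j\le4^{k+1}$. Applying the bounded case conditionally gives
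$$\mathrm{TV}(R_k,R_{k+1})\le2^{k+1}P(\sqrt S>2^k).$$
Sum over $k\in\mathbb Z$ and use $\sum_k2^{k+1}\mathbf 1\{2^k<x\}\le4x$. ∎

### A.3 Proof of Lemma 5.3

Suppose that $\bar o_h$ has the expert law of $o_h$, as it does for $h=1$. Then $(\bar o_h,y_h)$ has its training law. So does $(y_h,a_h)$, by the definition of $\Gamma_h$. Along an expert trajectory $o_{h+1}=\mathrm{obs}(a_h)$, so $\bar o_{h+1}$ has the expert law too. This proves the first statement.

Define $Q$ like $P$, but with $y_h\sim W_h(\hat o_h)$. Under $Q$, executing $\hat a_{1:H}$ gives exactly the trajectory law of $\hat\pi\circ W$. Define $Q'$ by using $W_h(\hat o_h)$ on $G_{h-1}$ and $V_h(\bar o_h)$ elsewhere. The measures $Q$ and $Q'$ agree on subsets of $G_H$. Hence
$$(P\wedge Q)(G_H)=(P\wedge Q')(G_H)\ge1-P(G_H^c)-\mathrm{TV}(P,Q').$$
Lemma 5.2 bounds $\mathrm{TV}(P,Q')$ by the last term in the statement.

Take a maximal coupling $(\omega,\omega')$ of $P$ and $Q$. With probability $(P\wedge Q)(G_H)$ we have $\omega=\omega'\in G_H$. On this event, Lemma 5.1 places chunk $h$ of the execution of $\omega'$ within $\epsilon$ of the reference of $a_h(\omega)$, for every $h$.

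Finally, fix a time $t$ in chunk $h$. The action $a_h(\omega)$ has the expert law, so we can glue on an expert trajectory whose $h$-th action is $a_h(\omega)$. Its pair $(x_{t+1},u_t)$ is part of the reference of that action. This is the required coupling. ∎

## B Guarantees for Noising

### B.1 Proof of Proposition 5.4

Fix couplings $\Gamma_h$. Let $G_h$ be the event that the first $h$ rounds are tame and $D_j\le\delta$ for all $j\le h$.

By Lemma 5.3, each $a_h$ is almost surely stable. By the same lemma and regularity, each of $\mathrm{stop}(a_{h-1})$ and $\mathrm{start}(a_h)$ is within $\epsilon_0/2$ of $\phi(y_h)$ except with probability $\zeta$. Therefore
$$P(G_H^c)\le2H\zeta+\sum_hP(D_h>\delta).$$
We have $\hat o_1=\bar o_1$. On $G_h$, Lemma 5.1 gives $\|\hat o_{h+1}-\bar o_{h+1}\|_\infty\le\rho\epsilon+LD_h$. Lemma 5.3 and the triangle inequality in $\ell_2$ now yield
$$\mathcal L_\epsilon\le\sum_hP(D_h>\delta)+4L\Lambda\,\mathbb E_P\Big(\sum_hD_h^2\mathbf 1\{D_h\le\delta\}\Big)^{1/2}+4\Lambda\sqrt H\rho\epsilon+2H\zeta.\tag{B.1}$$

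For the first bound, choose $\Gamma_h$ optimal for $\Delta_\delta$. The first sum in (B.1) is then $\mathrm{Err}_\delta$, and the expectation is at most $\sqrt H\delta$.

For the second, choose $\Gamma_h$ optimal for $\mathcal W_q$ and take $\delta=\epsilon_0$. Since $\|\cdot\|_2\le\|\cdot\|_q$, Jensen's inequality bounds the expectation by $\mathsf W_q$. We may assume $\mathsf W_q\le\epsilon_0$, as the claim is otherwise trivial. Markov's inequality then bounds the first sum by $(\mathsf W_q/\epsilon_0)^q\le\mathsf W_q/\epsilon_0$. ∎

### B.2 Proofs of Theorem 1 and Corollary 3.1

For Gaussian noise,
$$\mathrm{Hel}^2(W_h(o),W_h(o'))=2\big(1-e^{-\|o-o'\|^2/8\sigma^2}\big)\le\frac{(2m-1)\|o-o'\|_\infty^2}{4\sigma^2}.$$
So we can take $4\Lambda=3\sqrt m/\sigma$. Let $\phi$ return the last noised state. A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+s$ with probability at most $e^{-s^2/2}$, so we can take $\zeta=e^{-s^2/2}$. Theorem 1 follows from Proposition 5.4 and $\epsilon_0^{-1}\le1/(2\sigma)$.

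For the corollary, take $s=2\log(1/\epsilon)$ and $\delta=\epsilon^2\le\epsilon_0$. The middle term of the first bound is at most $120L^3\epsilon\sqrt{Hm}(\sqrt d+\log(1/\epsilon))$. The last is at most $2H\epsilon^2$. This is at most $2\sqrt H\epsilon$ unless $\sqrt H\epsilon>1$, in which case the claim is trivial. ∎

### B.3 Proof of Theorem 2(a)

Let $b=\epsilon_0/(2\sqrt d)$, and define
$$\Psi(z)=\prod_{i=1}^db^{-1/2}\cos\Big(\frac{\pi z_i}{2b}\Big)\mathbf 1\{|z_i|\le b\}.$$
The context is the last observed state plus noise with density $\Psi^2$. The noise has norm at most $\epsilon_0/2$, so $\zeta=0$.

The function $\Psi$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/(2b)$. Hence
$$\|\Psi(\cdot-v)-\Psi\|_{L^2}\le\|v\cdot\nabla\Psi\|_{L^2}=\frac{\pi\|v\|}{2b}.$$
The left side is the Hellinger distance between two shifts of the noise, so we can take $\Lambda=5\pi L^2\sqrt d/\epsilon$. Since $\rho\epsilon\le\delta$, Proposition 5.4 gives the claim with constant $40\pi L^3\le126L^3$. ∎

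## C Lower Bounds

### C.1 Proof of Theorem 2(b)

**The system.** Let $n=\lfloor(d-1)/2\rfloor\ge d/4$. Write $x=(z,c,b)$ and $u=(u^z,u^c,u^e)$, both in $\mathbb R^n\times\mathbb R^{d-1-n}\times\mathbb R$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The dynamics are
$$z^+=z+u^z,\qquad c^+=c+u^c,\qquad b^+=\chi\big(b+\chi(1-u^e)\,\chi(\|u^c\|)\big).$$
The coordinate $b$ is an *alarm*. An input with $u^e=0$ and $\|u^c\|\ge1$ takes it from $0$ to $1$, where it stays under all later inputs.

**The experts.** Put $\ell=5\epsilon/\sqrt n$, and fix points $c_0,\dots,c_H$ at mutual distance at least $1$. There is one expert for each $\iota\in\{1,\dots,n\}^{H+1}$. Define
$$\psi_h(z)=2z[\iota_h]/\ell-1,$$
where $z[i]$ is the $i$-th coordinate of $z$.

At time $t_h$, the expert is at $(z_h,c_{k_h},0)$. Each $z_h$ is drawn uniformly from $[0,\ell]^n$, independently of $k_h$ and the past. The counter starts at $k_1=0$. In chunk $h$ it increases by one with probability $(1+\psi_h(z_h))/2$, and otherwise stays fixed. Thus $k_h\sim\mathrm{Bin}(h-1,1/2)$, and the law of $(z_h,k_h)$ does not depend on $\iota$.

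Within a chunk, all inputs are zero except at offset $1$, where the input is
$$(z_{h+1}-z_h,\ c_{k_{h+1}}-c_{k_h},\ 1).$$
Since $\tau\ge m+1$, we can identify $o_h$ with $(z_h,k_h)$.

**Stability.** All gains are $-\mathrm{diag}(I,I,0)$. Consider initial errors and perturbations of norm at most $1/4$. The $(z,c)$-error at offset $i\ge1$ is the $(z,c)$-part of $w_{i-1}$. At offset $1$ we have $u^e\ge3/4$, and at every other offset $\|u^c\|\le1/2$. So $b=0$ from offset $1$ onward. Assumption 2.1 therefore holds with $B=4$ and $\lambda=1$.

**The term $\theta$.** Fix a noising scheme. Modify the exact sampler so that, with probability $\theta$, its first action sets off the alarm. Then $\mathrm{Err}_\delta\le\theta$ and the loss is at least $\theta$. It remains to obtain the other term with $\mathrm{Err}_\delta=0$.

**Two samplers.** Draw $(z,k)$ from the law of $(z_h,k_h)$, then $y\sim W_h(z,k)$, then $(z',k')$ from the posterior given $y$. We write $\mathbb P_h$ and $\mathbb E_h$ for this experiment, which does not depend on $\iota$. The two pairs are independent and identically distributed given $y$.

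The *exact sampler* draws $(z',k')$ and generates an expert chunk from it. When this action is executed from $(z,c_k,0)$, its first input is $(z'-z,c_{k'}-c_k,0)$. The alarm sounds if $k'\ne k$. Otherwise the system follows the reference exactly from offset $1$ onward.

Let $\eta=\min\{1/2,4\delta/\ell\}$. The *tilted sampler* differs only in drawing the fresh point $z_{h+1}$ with density $1+\eta\psi_{h+1}$ relative to the uniform law. The tilted coordinate, divided by $\ell$, has distribution function $v\mapsto v+\eta(v^2-v)$. Applying this function makes it uniform and moves $z_{h+1}$ by at most $\eta\ell/4\le\delta$. At each offset, at most one of $\bar u_i,\bar x_i$ depends on $z_{h+1}$. So both samplers have $\mathrm{Err}_\delta=0$.

**Consequences of small loss.** Let $p=p(\iota)$ be the larger of the two losses. Since $\epsilon<1$, the following hold.

1. Under either sampler, the alarm sounds with probability at most $p$.
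2. Let $\hat k_h$ be the counter at time $t_h$ under the tilted sampler, with $\hat k_h=\dagger$ after an alarm. The laws of $\hat k_h$ and $k_h$ are within $p$ in total variation.
3. The event $A=\{k=k',\ \|z-z'\|\le\epsilon\}$ satisfies $\mathbb P_h(A^c)\le2p$.

The first two follow directly from the definition of the loss. For the third, use the reference process for the exact sampler, with $\hat a_h=a_h$. Its round $h$ has law $\mathbb P_h$, and it can be coupled to agree with the actual execution until the alarm sounds. On $A^c$, either the alarm sounded earlier or the first input of chunk $h$ has norm above $\epsilon$. The expert's input there is zero, so each case has probability at most $p$.

**The signal survives noising.** Abbreviate $\psi=\psi_h(z)$ and $\psi'=\psi_h(z')$. For $0\le j\le h-1$, put
$$\gamma_h(j)=\mathbb E_h[\psi\psi'\mathbf 1\{k'=j\}\mid k=j].$$
Clearly $\gamma_h(j)\le1$. Also $\gamma_h(j)\ge0$, because
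$$\mathbb P_h(k=j)\,\gamma_h(j)=\mathbb E_h\big[\big(\mathbb E_h[\psi\mathbf 1\{k=j\}\mid y]\big)^2\big].$$
Since $|\psi|,|\psi'|\le1$, we have pointwise
$$\psi\psi'\mathbf 1\{k=k'\}\ge\tfrac12(\psi^2+\psi'^2)-\tfrac12(\psi-\psi')^2\mathbf 1_A-2\cdot\mathbf 1_{A^c}.$$
Taking expectations and using consequence 3 gives
$$\mathbb E\gamma_h(k_h)\ge\tfrac13-v_h(\iota_h)-4p,\qquad v_h(i):=\frac{2}{\ell^2}\,\mathbb E_h\big[(z[i]-z'[i])^2\mathbf 1_A\big].\tag{C.1}$$
The average of $v_h(i)$ over $i$ is at most $2\epsilon^2/(n\ell^2)=2/25$.

**A test function.** Let $F(j)$ be $\frac12+\frac{j-H/2}{8\sqrt H}$, clipped to $[0,1]$. Define
$$\Phi_h(j)=\mathbb EF\big(j+\mathrm{Bin}(H+1-h,\tfrac12)\big),\qquad M_h(j)=\Phi_{h+1}(j+1)-\Phi_{h+1}(j)\in[0,1].$$
All functions of the counter are set to zero at $\dagger$.

Let $J_h=\{j:|j-(h-1)/2|\le2\sqrt H\}$. By Chebyshev's inequality, $k_h\in J_h$ with probability at least $15/16$. Likewise, $Z\sim\mathrm{Bin}(H-h,1/2)$ is within $\sqrt H$ of its mean with probability at least $3/4$. In that case, for $j\in J_h$, both $j+Z$ and $j+Z+1$ lie in the linear range of $F$. Hence
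$$M_h(j)\ge\frac{3}{32\sqrt H}\qquad\text{for }j\in J_h.\tag{C.2}$$

**The drift.** Let $h\ge2$. Given $\hat k_h=j$, the current $z$ has density $1+\eta\psi_h$. The probability of an alarm in chunk $h$ is then
$$q_h(j)=\mathbb E_h[(1+\eta\psi)\mathbf 1\{k'\ne j\}\mid k=j]\ge\tfrac12\mathbb P_h(k'\ne j\mid k=j).$$
If there is no alarm, the counter increases with probability $(1+\psi')/2$. Therefore
$$\begin{aligned}\mathbb E[\Phi_{h+1}(\hat k_{h+1})\mid\hat k_h=j]&=\mathbb E_h\big[(1+\eta\psi)\mathbf 1\{k'=j\}\big(\Phi_h(j)+\tfrac12\psi'M_h(j)\big)\,\big|\,k=j\big]\\&=(1-q_h(j))\Phi_h(j)+\tfrac12M_h(j)\big(\eta\gamma_h(j)+\mathbb E_h[\psi'\mathbf 1\{k'=j\}\mid k=j]\big).\end{aligned}$$
By exchangeability and $\mathbb E_h[\psi\mid k=j]=0$, the last expectation equals $-\mathbb E_h[\psi\mathbf 1\{k'\ne j\}\mid k=j]$. This is at least $-2q_h(j)$, so
$$\mathbb E[\Phi_{h+1}(\hat k_{h+1})\mid\hat k_h=j]\ge\Phi_h(j)+\tfrac\eta2\gamma_h(j)M_h(j)-2q_h(j).\tag{C.3}$$
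For $h=1$ the same calculation applies with $\eta=0$.

**Concluding the proof.** Take expectations in (C.3) and sum over $h$. Consequence 1 gives $\sum_h\mathbb Eq_h(\hat k_h)\le p$. Consequence 2 gives
$$\mathbb E\Phi_{H+1}(\hat k_{H+1})-\Phi_1(0)=\mathbb EF(\hat k_{H+1})-\mathbb EF(k_{H+1})\le p.$$
Using $0\le\gamma_h\le1$, (C.2), consequence 2 again, and (C.1), we obtain
$$3p\ge\frac{3\eta}{64\sqrt H}\sum_{h=2}^H\mathbb E\big[\gamma_h(\hat k_h)\mathbf 1\{\hat k_h\in J_h\}\big]\ge\frac{3\eta}{64\sqrt H}\sum_{h=2}^H\Big(\frac13-\frac1{16}-v_h(\iota_h)-5p\Big).$$
Average over $\iota$, and let $\bar p$ be the average of $p(\iota)$. If $\bar p>1/100$, we are done. Otherwise each averaged summand is at least $\frac13-\frac1{16}-\frac2{25}-\frac1{20}>\frac18$. Since $H-1\ge H/2$, it follows that $\bar p\ge\eta\sqrt H/1024$. Finally, $n\ge d/4$ gives $\eta\ge\min\{1/2,\,2\sqrt d\,\delta/(5\epsilon)\}$. Hence
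$$\bar p\ge\frac1{2560}\min\{1,\sqrt{Hd}\,\delta/\epsilon\},$$
and some $\iota$ has $p(\iota)\ge\bar p$. ∎

By a volume bound, the points $c_j$ can be chosen so that all expert states and inputs have norm $O(H^{3/d})$. This is an absolute constant when $d\ge\log H$.

### C.2 Proof of Remark 3.2

Take $f(x,u)=x+u$, gains $-1/2$, $m=1$, $H=2$ and $\epsilon\le1/2$. Each chunk multiplies the tracking error by $\omega=2^{-\tau}$. The expert starts at $x_1\sim\mathcal N(0,\sigma^2)$, rests for one chunk, and then moves to $\mathbf 1\{|x_1|>\sigma\}$.

In both chunks, the posterior of the starting state given the context $y$ is $\mathcal N(y/2,\sigma^2/2)$. The first sampled start $x'$ has variance $\sigma^2$ and covariance $\sigma^2/2$ with $x_1$. So the next state $x=(1-\omega)x'+\omega x_1$ has variance $\sigma^2(1-\omega+\omega^2)$. The second sampled start $x''$ is then a centered Gaussian with variance
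$$\sigma^2\big(1-\omega(1-\omega)/4\big)\le\sigma^2(1-\omega/8).$$
Thus $\mathbb P(|x_1|>\sigma)-\mathbb P(|x''|>\sigma)\ge c\omega$ for an absolute constant $c>0$.

The imitator ends at $\mathbf 1\{|x''|>\sigma\}+\omega(x-x'')$. By Chebyshev's inequality, the last term reaches $1/2$ with probability at most $16\omega^2\sigma^2$. The loss is therefore at least $c\omega-16\omega^2\sigma^2$, which is at least $c\omega/2$ for all small $\sigma$. ∎

## D Guarantees for Marking

### D.1 Proof of Lemma 4.1

**Input codes.** Given $N$, put $R=3N^{1/d_u}$. By a volume comparison, a maximal $3$-separated subset of the ball of radius $R$ contains $N$ points $v_1,\dots,v_N$. Let $E$ be a maximal $3R$-separated subset of $\mathbb R^{d_u}$, and set $U_j=E+v_j$. These sets are at mutual distance at least $\min\{3,R\}=3$. Every point is within $\alpha=3R=9N^{1/d_u}$ of each of them.

**Cells from a net.** Take the Voronoi cells of a maximal $\frac32$-separated subset of $\mathbb R^d$, with ties broken by an enumeration. Each cell lies within $\frac32$ of its center, so $\beta=3$. By volume, at most $9^d$ centers lie within distance $6$ of a given center, including itself. Greedy coloring with $N=9^d$ colors therefore puts centers of equal color more than $6$ apart, and their cells at least $3$ apart. Here $\alpha\beta=27\cdot9^{d/d_u}$.

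**Cells from shifted grids.** Let $N=d+1$. The *walls* of color $j$ are the numbers in $3j+3N\mathbb Z$, and they cut $\mathbb R^d$ into cubes of side $3N$. Each coordinate of a point $x$ is at distance less than $\frac32$ from at most one wall of any color. So for some color, all $d$ coordinates are at least $\frac32$ from every wall of that color.

Give $x$ the least such color $j$, and group the points of color $j$ by the cube of color $j$ that contains them. Two cells of one color lie on opposite sides of a wall, so they are at least $3$ apart. Here $\beta=3(d+1)\sqrt d$ and $\alpha\beta\le27(d+1)^{3/2+1/d_u}$.

The better of the two constructions proves the lemma. ∎

### D.2 Proof of Theorem 3

The choices of $\delta$ and $\tau$ give
$$\beta r_x\le108L^2\kappa\delta=\epsilon_0,\qquad\epsilon e^{-\lambda(\tau-1)}\le\delta.$$
By gluing, choose $\Gamma_h(y)$ so that $(g(a_h),\hat a_h)$ is an optimal coupling for $\Delta_\delta$. Let $G_h$ be the event that, for all $i\le h$:

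- $a_i$ is stable;
- the cell $y_i$ contains both $\mathrm{stop}(a_{i-1})$ and $\mathrm{start}(a_i)$;
- $d_{\max}(g(a_i),\hat a_i)\le\delta$.

By the first part of Lemma 5.3, the first two conditions hold $P$-almost surely, and $P(G_H^c)\le\mathrm{Err}_\delta$.

**Tameness.** On $G_h$, the gaps between consecutive references are at most the cell diameter $\beta r_x\le\epsilon_0$. Marking moves one input by at most $\alpha r_u$, so
$$D_i\le\delta+\alpha r_u\le3L\alpha\delta\le\epsilon_0.$$
Thus $G_h$ implies that the first $h$ rounds are tame.

**The color is decoded correctly.** Work on $G_h$. Let $C$ be the cell containing $\mathrm{stop}(a_h)$, let $j$ be its color, and let $v$ be the vector that $g$ adds to the last reference input $\bar u_{\tau-1}$ of $a_h$.

Subtract $v$ from the last feedforward input of $\hat a_h$. The resulting action is within $\delta$ of $a_h$, and the sequence remains tame. Its execution has the same states through offset $\tau-1$, and its last input is shifted by $-v$. Applying Lemma 5.1 to this modified sequence shows that the actual last input $u$ satisfies
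$$\|u-(\bar u_{\tau-1}+v)\|\le\epsilon e^{-\lambda(\tau-1)}+L\delta\le r_u.$$
We have $\bar u_{\tau-1}+v\in U_j$, and the other dilated sets are at least $3r_u$ from $U_j$. So the policy recovers $j$.

**The cell is decoded correctly.** By Lemma 5.1 for the original sequence, the actual state at the end of chunk $h$ is within
$$\delta+LD_h\le4L^2\alpha\delta=r_x$$
of $\mathrm{stop}(a_h)\in C$. Every other cell of color $j$ is at least $3r_x$ from $C$. So the policy recovers $C$.

**Concluding the proof.** On $G_h$, the laws $W_{h+1}(\hat o_{h+1})$ and $V_{h+1}(\bar o_{h+1})$ are both the point mass at $C$. The two kernels also agree in the first round. Every Hellinger term in Lemma 5.3 therefore vanishes, and
$$\mathcal L_\epsilon(\hat\pi\circ W)\le P(G_H^c)\le\mathrm{Err}_\delta.$$
Markov's inequality gives $\mathrm{Err}_\delta\le(\mathsf W_q/\delta)^q$, which is the last statement. ∎
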